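# A Short Proof of the Recovery Theorem for Kronecker Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker compressive sensing (KCS) measures and represents a multidimensional signal with Kronecker product matrices. Its main guarantee, due to Duarte and Baraniuk, bounds the error of $\ell_1$ recovery for samples of an anisotropic Besov function. We give an elementary proof that uses no restricted isometry property, chaining, or wavelet characterization of Besov spaces. We assume noiseless measurements drawn from a real orthonormal basis, compactly supported wavelets with enough vanishing moments, and smoothness indices satisfying $\sum_d 1/s_d<1$. The original inequalities for joint and partitioned recovery follow with their original exponents and with explicit constants that depend on the sampling grid. We also show that this dependence cannot be removed. For joint recovery with maximally incoherent bases in two or more dimensions, our constant has the smallest possible power of the signal length.

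## 1 Introduction

### 1.1 CS and multidimensional signals

Compressive sensing (CS) recovers a signal $\mathbf x\in\mathbb R^N$ from $M\le N$ linear measurements by exploiting the decay of its coefficients in a suitable basis. Video sequences and hyperspectral images are arrays of size $N=N_1\times\cdots\times N_D$, and their smoothness varies from one dimension to another. Duarte and Baraniuk [1] therefore choose a measurement basis $\Phi_d$ and a sparsifying basis $\Psi_d$ for each dimension and combine them as
$$\Phi=\Phi_1\otimes\cdots\otimes\Phi_D,\qquad \Psi=\Psi_1\otimes\cdots\otimes\Psi_D .$$

They compare two schemes. *Joint recovery* uses $M$ random columns of $\Phi$ as measurement vectors for the whole array. *Partitioned recovery* cuts the array into $N_e$ sections by fixing its $e$th index, then recovers each section separately from $M/N_e$ random columns of $\bigotimes_{d\ne e}\Phi_d$.

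### 1.2 The recovery theorem

Let $\mathbf x$ consist of samples of $f\in B^{\bar s}_{1,q}$, where $\bar s=(s_1,\dots,s_D)$, and let the $\Psi_d$ be sufficiently smooth wavelet bases. With $\mu(\cdot,\cdot)$ denoting mutual coherence, put
$$\alpha=\Big(\sum_d \frac1{s_d}\Big)^{-1},\qquad \beta=\frac{D\alpha}2+\frac14,\qquad \mu=\prod_d\mu(\Phi_d,\Psi_d).$$
Define $\alpha_e,\beta_e,\mu_e$ in the same way from the $D-1$ dimensions other than $e$. Theorem 4.3 of [1], whose hypotheses include $\alpha>3/2$, states that with high probability the two schemes satisfy, respectively,
$$\|\mathbf x-\widehat{\mathbf x}\|_2\le C\Big(\frac{M}{\sqrt N\,\mu}\Big)^{-\beta},\tag{1}$$
$$\|\mathbf x-\widehat{\mathbf x}\|_2\le C_e\,N_e^{1/2}\Big(\frac{M}{\sqrt{N/N_e}\,\mu_e}\Big)^{-\beta_e}.\tag{2}$$
The proof sketched there rests on three substantial results: recovery under the restricted isometry property (RIP) [2], the RIP of subsampled orthogonal matrices [3], and an extension of Hochmuth's approximation theorem [4].

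The constants in (1) and (2) are unspecified in [1], and their dependence on the grid matters. If arbitrary dependence is allowed, the inequalities say almost nothing, because $M\le N$. If no dependence is allowed, the theorem is false, as we show in Section 5. We therefore prove the theorem with this dependence made explicit.

### 1.3 Contributions

This paper makes three contributions. First, we replace both RIP results by a counting argument. A null vector of the measurement matrix determines sets that the random sample has missed. These sets have short descriptions, so they must be small.

Second, we replace the approximation theorem by a one-dimensional calculation. A Besov function is a superposition of products of smooth bumps, and the $\ell_1$ norm is multiplicative on Kronecker products. For $\alpha>1$ and the wavelets of Definition 4.1, these two steps bound the joint recovery error by a constant times
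$$\|f\|_{\bar s}\sqrt N\,\Big(\frac{N\mu^2\log^3(3N/\delta)}{M}\Big)^{\alpha}$$
with probability at least $1-\delta$. Here $\|f\|_{\bar s}$ is a Besov norm, and the constant is independent of the grid. An analogous bound holds for partitioned recovery in terms of the norms of the sections. Inequalities (1) and (2) follow in Corollary 4.1.

Third, we show that for maximally incoherent bases, the resulting powers of the grid size are optimal in (1) when $D\ge2$ and in (2) when $D\ge3$.

Section 2 fixes notation, and Sections 3 and 4 contain the whole proof. Section 5 gives the lower bound, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Background

### 2.1 Compressive sensing

All bases are real and orthonormal, and we identify a basis with the matrix having its vectors as columns. The *mutual coherence* $\mu(\Phi,\Psi)$ is the largest absolute entry of the orthogonal matrix $U=\Phi^T\Psi$.

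Write $\mathbf x=\Psi\theta$, and let $\Gamma$ be a uniformly random $M$-element subset of $\{1,\dots,N\}$. We observe $(\Phi^T\mathbf x)_\Gamma=(U\theta)_\Gamma$ and return $\widehat{\mathbf x}=\Psi\widehat\theta$, where
$$\widehat\theta\in\arg\min\{\|z\|_1:(Uz)_\Gamma=(U\theta)_\Gamma\}.\tag{3}$$
For real $K>0$, we measure compressibility by
$$\sigma_K(\theta)=\min_{|S|\le K}\|\theta_{S^c}\|_1 .$$
Throughout, $0<\delta<1$ and $\ell=\log(3N/\delta)$, so that $\ell\ge1+\log N$.

We use Hoeffding's inequality [5]: the average of $k$ independent random variables with values in $[-\mu,\mu]$ differs from its mean by more than $\tau$ with probability at most $2\exp(-k\tau^2/(2\mu^2))$.

### 2.2 Kronecker products

The entries of a Kronecker product are all products of one entry from each factor. Hence $\|\mathbf a\otimes\mathbf b\|_1=\|\mathbf a\|_1\|\mathbf b\|_1$. For the same reason, the entries of the KCS matrix $U=\bigotimes_d\Phi_d^T\Psi_d$ are bounded in absolute value by $\mu=\prod_d\mu(\Phi_d,\Psi_d)$.

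## 3 Recovery from Subsampled Kronecker Product Matrices

In this section, $U$ may be any $N\times N$ orthogonal matrix with entries in $[-\mu,\mu]$.

### 3.1 The null space

**Lemma 3.1** *With probability at least $1-\delta$, every $\mathbf h$ with $(U\mathbf h)_\Gamma=0$ satisfies*
$$\|\mathbf h\|_2^2\le\frac{18N\mu^2\ell^3}{M}\,\|\mathbf h\|_1^2 .$$

*Proof.* For $k\ge1$, put $\tau_k=\mu\sqrt{2\ell/k}$. To each average $\mathbf v$ of $k$ signed columns of $U$, with repetitions allowed, associate the set
$$E_k(\mathbf v)=\{i:|v_i|>\tau_k\}.$$
There are at most $(2N)^k$ such sets, and $\Gamma$ misses a fixed set $E$ with probability at most $\exp(-M|E|/N)$. Since $\sum_{k\ge1}(2N)^k\exp(-2k\ell)\le\delta$, with probability at least $1-\delta$ we have, for all $k$ and $\mathbf v$,
$$E_k(\mathbf v)\cap\Gamma=\emptyset\quad\Longrightarrow\quad |E_k(\mathbf v)|\le 2k\ell N/M.\tag{4}$$

Fix such a $\Gamma$. Suppose that $\|\mathbf h\|_1=1$ and that $\mathbf w=U\mathbf h$ vanishes on $\Gamma$. Following Maurey [6], draw $k$ columns independently, taking column $j$ with probability $|h_j|$ and giving it the sign of $h_j$. Their average has mean $\mathbf w$. Since $2N\exp(-\ell)<1$, Hoeffding's inequality shows that some outcome $\mathbf v$ has $\|\mathbf v-\mathbf w\|_\infty\le\tau_k$. Then $E_k(\mathbf v)$ misses $\Gamma$ and contains every $i$ with $|w_i|>2\tau_k$. By (4),
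$$\#\{i:|w_i|>2\tau_k\}\le2k\ell N/M\qquad(k\ge1).$$

Let $a_p$ be the $p$th largest of the numbers $|w_i|$, and note that $a_p\le\mu$. If $a_p>0$, take $k=\lfloor8\mu^2\ell/a_p^2\rfloor+1\le9\mu^2\ell/a_p^2$. Then $a_p>2\tau_k$, so $p\le2k\ell N/M$, which gives
$$a_p^2\le\frac{18N\mu^2\ell^2}{Mp}.$$
Sum over $p$, using $\|\mathbf h\|_2=\|\mathbf w\|_2$ and $\sum_{p\le N}1/p\le\ell$. $\square$

### 3.2 CS performance

The passage from a null space bound to recovery is standard [8].

**Theorem 3.1** *Let $K=M/(288N\mu^2\ell^3)$. With probability at least $1-\delta$, every $\theta$ and every solution of (3) satisfy*
$$\|\theta-\widehat\theta\|_2\le K^{-1/2}\sigma_K(\theta).$$

*Proof.* Put $\mathbf h=\widehat\theta-\theta$, and let $S$ attain $\sigma_K(\theta)$. Lemma 3.1 gives $\|\mathbf h\|_2\le\|\mathbf h\|_1/(4\sqrt K)$, so $\|\mathbf h_S\|_1\le\|\mathbf h\|_1/4$. The inequality $\|\theta+\mathbf h\|_1\le\|\theta\|_1$ gives $\|\mathbf h_{S^c}\|_1\le\|\mathbf h_S\|_1+2\sigma_K(\theta)$. Therefore
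$$\|\mathbf h\|_1\le\tfrac12\|\mathbf h\|_1+2\sigma_K(\theta).$$
Thus $\|\mathbf h\|_1\le4\sigma_K(\theta)$, and the claim follows. $\square$

The sketch in [1] starts from an estimate $\sigma_K(\theta)\le C_HK^{-D\alpha}$. For any signal obeying this for all $K>0$, Theorem 3.1 already bounds the error by $C_H\big(M/(288N\mu^2\ell^3)\big)^{-2\beta}$. It remains to determine how compressible the samples of a Besov function actually are.

## 4 Case Study: Hyperbolic Wavelet Bases

Fix positive $s_1,\dots,s_D$ with $\alpha>1$, and integers $m_d>s_d$. The constants implicit in $\lesssim$ depend only on these parameters and on the constant $A$ below.

### 4.1 One-dimensional wavelets

We make the phrase "sufficiently smooth wavelet basis" precise by listing the properties we use.

**Definition 4.1** *An orthonormal basis of $\mathbb R^n$ is a* wavelet basis of order $m$ with constant $A$ *if it splits into levels $W_j$, $1\le2^j\le n$, such that:*

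1. *$|W_j|\le A2^j$, and $\sum_{\psi\in W_j}|\psi(i)|\le A\sqrt{2^j/n}$ for every index $i$.*
2. *Each $\psi\in W_j$ has at most $An2^{-j}$ nonzero entries.*
3. *All but at most $A$ vectors of $W_j$ are* regular*: they are supported on at most $An2^{-j}$ consecutive indices and are orthogonal to all polynomials of degree less than $m$.*

These are the usual size, support, and moment properties of compactly supported wavelets. For example, the periodized Daubechies transforms with $m$ vanishing moments [9] have them, with $A$ independent of the dyadic length $n$. Their irregular vectors are the scaling vector and the wavelets that wrap around the boundary. We do not require the signal to be periodic.

A *bump of order $m$ and scale $r\ge1$* is a function $b\in C^m(\mathbb R)$ that vanishes outside an interval of length $1/r$ and satisfies $|b|\le1$ and $|b^{(m)}|\le r^m$. Its sample vector is $\mathbf b=(b(i/n))_{i=1}^n$.

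**Lemma 4.1** *A wavelet basis of order $m$ has subsets $S(u)$, $u\ge1$, with $|S(u)|\lesssim\min(u,n)$ and the following property. For every bump of order $m$ and scale $r$, with $\nu=\min(r,n)$,*
$$\sum_\psi|\langle\mathbf b,\psi\rangle|\lesssim\sqrt{\frac n\nu},\qquad \sum_{\psi\notin S(u)}|\langle\mathbf b,\psi\rangle|\lesssim\sqrt{\frac n\nu}\Big(\frac ru\Big)^{m-1/2}\quad(u\ge r).$$

*Proof.* We bound the contribution of level $j$ in three ways.

(i) The vector $\mathbf b$ has at most $2n/\nu$ nonzero entries. By property 1, the whole level contributes $\lesssim\sqrt{n2^j}/\nu$.

(ii) Property 2 gives $\|\psi\|_1\le\sqrt{An2^{-j}}$. The irregular vectors therefore contribute $\lesssim\sqrt{n2^{-j}}$.

(iii) Suppose $2^j>r$, so that $\nu=r$. For regular $\psi$, subtracting a Taylor polynomial from $b$ gives $|\langle\mathbf b,\psi\rangle|\lesssim(r2^{-j})^m\|\psi\|_1$. The regular vectors that meet the support of $\mathbf b$ all live on one set of $\lesssim n/r$ indices. By property 1, they contribute
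$$\lesssim(r2^{-j})^m\,\frac nr\sqrt{\frac{2^j}n}=\sqrt{\frac nr}\,(r2^{-j})^{m-1/2}.$$

Summing (i) over $2^j\le\nu$, and (ii) and (iii) over $2^j>\nu$, proves the first bound.

Let $S(u)$ consist of all vectors with $2^j\le u$ and all irregular vectors with $2^j\le u^{2m-1}$. This set has the required size. Summing (ii) and (iii) over its complement proves the second bound, since $r^{m-1}\ge1$. $\square$

### 4.2 Anisotropic Besov spaces

Let $\Delta_{h,d}f(t)=f(t+h\mathbf e_d)-f(t)$, where $\mathbf e_d$ is the $d$th coordinate vector. For $f$ on $[0,1]^D$, define
$$\|f\|_{\bar s}=\|f\|_{L_1}+\max_d\sup_{0<h\le1}h^{-s_d}\|\Delta_{h,d}^{m_d}f\|_{L_1}.$$
Each difference is integrated over those $t$ for which both $t$ and $t+m_dh\mathbf e_d$ lie in the cube. This is the norm of $B^{\bar s}_{1,\infty}$, which contains $B^{\bar s}_{1,q}$ continuously for every $q$. As usual when $\alpha>1$, we take $f$ to be the continuous representative. Its samples are $\mathbf x(i_1,\dots,i_D)=f(i_1/N_1,\dots,i_D/N_D)$.

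For $k\ge0$, put $r_d(k)=2^{k\alpha/s_d}$, so that $\prod_dr_d(k)=2^k$. A *$k$-atom* is a product $b_1(t_1)\cdots b_D(t_D)$ in which $b_d$ is a bump of order $m_d$ and scale $r_d(k)$. Let $\mathcal A_k$ be the set of sample vectors of $k$-atoms. The next lemma uses classical smoothing by differences [10] and a telescoping device found in Rychkov [11].

**Lemma 4.2** *For every seminorm $\rho$ on $\mathbb R^N$,*
$$\rho(\mathbf x)\lesssim\|f\|_{\bar s}\sum_{k\ge0}2^{k(1-\alpha)}\sup_{\mathbf a\in\mathcal A_k}\rho(\mathbf a).$$

*Proof.* It suffices to write $f$, pointwise on the cube, as a sum over $k$ of integrals of $k$-atoms with total absolute weight $\lesssim2^{k(1-\alpha)}\|f\|_{\bar s}$.

Choose a smooth $\chi$ on $\mathbb R$ with $\chi(t)+\chi(1-t)=1$ and $\chi(t)=0$ for $t\ge2/3$. Coordinate reflections of the cube preserve both the norm and the class of $k$-atoms. After expanding $1=\prod_d(\chi(t_d)+\chi(1-t_d))$, we therefore need only decompose $Xf$, where $X(t)=\prod_d\chi(t_d)$.

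Extend $f$ by zero. Fix smooth probability densities $\eta_d$ supported in $[0,1/(6m_d)]$, and set
$$T_{k,d}\,g=g-(-1)^{m_d}\int\big(\Delta^{m_d}_{h/r_d(k),d}\,g\big)\,\eta_d(h)\,dh,\qquad T_k=T_{k,1}\cdots T_{k,D}.$$
Expanding the difference cancels the term $g$ and gives
$$T_kg(t)=\int g(z)\,2^k\prod_d\kappa_d\big(r_d(k)(z_d-t_d)\big)\,dz,\tag{5}$$
where $\kappa_d(h)=\sum_{i=1}^{m_d}(-1)^{i+1}\binom{m_d}{i}i^{-1}\eta_d(h/i)$. Each $\kappa_d$ is smooth, has integral one, and is supported in $[0,1/6]$. All these operators are convolutions, so they commute, and they are uniformly bounded on $L_1$.

On $Q=[0,5/6]^D$, the identity
$$f-T_kf=\sum_dT_{k,1}\cdots T_{k,d-1}(f-T_{k,d}f)$$
involves only values of $f$ in the cube. Since $r_d(k)^{-s_d}=2^{-k\alpha}$, it gives $\|f-T_kf\|_{L_1(Q)}\lesssim2^{-k\alpha}\|f\|_{\bar s}$. With $T_{-1}=0$ and $g_k=1_Q\,(T_k-T_{k-1})f$, we obtain
$$\|g_k\|_{L_1}\lesssim2^{-k\alpha}\|f\|_{\bar s}.$$

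By continuity, $T_k^2f\to f$ pointwise on $[0,2/3]^D$. Telescoping with $T_k^2-T_{k-1}^2=(T_k+T_{k-1})(T_k-T_{k-1})$ yields
$$Xf=\sum_{k\ge0}X\cdot(T_k+T_{k-1})g_k\qquad\text{on }[0,1]^D.$$
For fixed $z$, Leibniz's rule shows that $X(t)$ times the kernel in (5) is a $k$-atom multiplied by a factor $\lesssim2^k$. The same holds for the kernel of $T_{k-1}$, because $1\le r_d(k)/r_d(k-1)\le2$. The $k$th term thus has total weight $\lesssim2^k\|g_k\|_{L_1}$, as required. $\square$

### 4.3 Compressibility

From now on, each $\Psi_d$ is a wavelet basis of order $m_d$ with constant $A$. Their Kronecker product $\Psi$ is the *hyperbolic* wavelet basis.

**Theorem 4.1** *The coefficients $\theta=\Psi^T\mathbf x$ satisfy $\sigma_K(\theta)\lesssim\|f\|_{\bar s}\sqrt N\,K^{1/2-\alpha}$ for every $K>0$.*

*Proof.* Assume $\|f\|_{\bar s}=1$, and let $V_k=\prod_d\min(r_d(k),N_d)$. Then $V_0=1$, $V_k\le V_{k+1}\le2V_k$, and $V_k=N$ for large $k$. Let $S_L$ be the product of the sets $S(r_d(L))\subseteq\Psi_d$ from Lemma 4.1. We have $|S_L|\le cV_L$ for a constant $c\ge1$.

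The coefficient vector of a sampled $k$-atom is a Kronecker product, so Lemma 4.1 shows that its $\ell_1$ norm is $\lesssim\sqrt{N/V_k}$. An index outside $S_L$ lies outside $S(r_d(L))$ in some dimension $d$. For $k\le L$, the part outside $S_L$ therefore has $\ell_1$ norm $\lesssim\sqrt{N/V_k}\,2^{-\gamma(L-k)}$, where
$$\gamma=\min_d\,(m_d-\tfrac12)\frac{\alpha}{s_d}>\alpha-\frac12 .$$
The last inequality holds because $m_d>s_d\ge\alpha$.

Apply Lemma 4.2 to $\rho(\mathbf x)=\|(\Psi^T\mathbf x)_{S_L^c}\|_1$. Using $V_k\ge2^{k-L}V_L$ for $k\le L$ and $V_k\ge V_L$ for $k>L$, we find
$$\|\theta_{S_L^c}\|_1\lesssim\sqrt{\frac N{V_L}}\;2^{L(1-\alpha)}\Big(\sum_{k\le L}2^{(L-k)(\alpha-1/2-\gamma)}+\sum_{k>L}2^{(k-L)(1-\alpha)}\Big).$$
Both sums are bounded and $2^L\ge V_L$, so the right side is $\lesssim\sqrt N\,V_L^{1/2-\alpha}$.

If $c\le K<cN$, choose $L$ with $cV_L\le K<2cV_L$. If $K<c$, use the bound $\|\theta\|_1\lesssim\sqrt N$, which also follows from Lemma 4.2. If $K\ge cN$, then $\sigma_K(\theta)=0$. $\square$

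### 4.4 Performance of KCS

Define the Besov norm of an array as the infimum of the norms of the continuous functions that interpolate it. This is finite for every array. Let $R\le\|f\|_{\bar s}$ be the norm of $\mathbf x$. Let $R_e$ be the largest norm of its $N_e$ sections, taken with smoothness $(s_d)_{d\ne e}$.

No assumption on the sections is needed below. If the restrictions of $f$ to the hyperplanes $t_e=\text{const}$ have uniformly bounded Besov norms, as the sketch in [1] implicitly requires, then $R_e$ is bounded independently of the grid.

**Theorem 4.2** *Let $\alpha>1$, let each $\Psi_d$ be a wavelet basis of order $m_d>s_d$ with constant $A$, and let each $\Phi_d$ be an orthonormal basis. For $1\le M\le N$, with probability at least $1-\delta$, joint recovery satisfies*
$$\|\mathbf x-\widehat{\mathbf x}\|_2\le C_0R\sqrt N\Big(\frac{N\mu^2\ell^3}{M}\Big)^{\alpha}\tag{6}$$
*for all $\mathbf x$. If $D\ge2$ and $N_e$ divides $M$, then with probability at least $1-\delta$, partitioned recovery satisfies*
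$$\|\mathbf x-\widehat{\mathbf x}\|_2\le C_0R_e\sqrt N\Big(\frac{N\mu_e^2\ell^3}{M}\Big)^{\alpha_e}\tag{7}$$
*for all $\mathbf x$. The sections may share one random set or use independent ones. The constant $C_0$ depends only on $D$, $A$, the $s_d$, and the $m_d$.*

*Proof.* Theorems 3.1 and 4.1 give $\|\mathbf x-\widehat{\mathbf x}\|_2\lesssim R\sqrt N\,K^{-\alpha}$ with $K=M/(288N\mu^2\ell^3)$. This is (6).

Since $\alpha_e>\alpha>1$, we can apply (6) to each section, with length $N/N_e$, with $M/N_e$ measurements, and with failure probability $\delta/N_e$. These substitutions leave both $N/M$ and $\ell$ unchanged. Taking a union bound and adding the $N_e$ squared errors gives (7). $\square$

**Corollary 4.1** (Theorem 4.3 of [1], with explicit constants) *Put $G=\sqrt N\mu$ and $G_e=\sqrt{N/N_e}\,\mu_e$. Under the hypotheses of Theorem 4.2, each of (1) and (2) holds with probability at least $1-\delta$, with the following constants, which are independent of $M$:*
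$$C=C_0R\,\ell^{3\alpha}\,G^{2\alpha-\beta}\,N^{1/2+(\beta-\alpha)_+},$$
$$C_e=C_0R_e\,\ell^{3\alpha_e}\,G_e^{2\alpha_e-\beta_e}\,(N/N_e)^{1/2+(\beta_e-\alpha_e)_+}\,N_e^{\beta_e}.$$
*Here $y_+=\max(y,0)$.*

*Proof.* Insert $M^{-\alpha}\le N^{(\beta-\alpha)_+}M^{-\beta}$ into (6). For (7), use the same inequality with $M/N_e$, $N/N_e$, $\alpha_e$, and $\beta_e$. $\square$

In words, the root-mean-square error of joint recovery decays at least like $M^{-\alpha}$, apart from coherence and logarithmic factors. Expressing this bound with a larger exponent $\beta$ moves a power of $N$ into the constant.

## 5 Lower Bounds

We now show that this power of $N$ is necessary, even for one fixed function with uniformly smooth sections. For $k\ge1$, let the $k$th grid have sizes $N_d(k)=2^{\lceil k\alpha/s_d\rceil}$, so that $2^k\le N\le2^{k+D}$.

**Theorem 5.1** *On each grid, fix a possibly random linear map giving $N/2$ measurements, and a measurable decoder. For every $\varepsilon>0$, there is a continuous $f$ such that*
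$$\|\mathbf x-\widehat{\mathbf x}\|_2\ge\tfrac12N^{1/2-\alpha-\varepsilon}$$
*with probability tending to one as $k\to\infty$. For every $q$, this $f$ belongs to $B^{\bar s}_{1,q}$, and its sections have uniformly bounded norms in the corresponding Besov spaces.*

*Proof.* Take a smooth $b$ supported in $(-1/2,1/2)$ with $b(0)=1$. Let $\xi_{k,i}$ be independent standard Gaussian variables, also independent of the measurements, with $i$ ranging over the indices of the $k$th grid. Set
$$f(t)=\sum_{k\ge1}2^{-k(\alpha+\varepsilon)}\sum_i\xi_{k,i}\prod_db\big(N_d(k)t_d-i_d\big).$$
Almost surely $\max_i|\xi_{k,i}|=O(k)$, by the Borel–Cantelli lemma. For each $k$ the summands have disjoint supports, so the series converges uniformly.

Choose $0<\varepsilon'<\varepsilon$ with $s_d+\varepsilon'<m_d$ for all $d$. Applying $\Delta^{m_d}_{h,d}$ to the $k$th term gives a function whose supremum is
$$O\big(k\,2^{-k(\alpha+\varepsilon)}\min(1,hN_d(k))^{m_d}\big)=O\big(k\,2^{-k(\varepsilon-\varepsilon')}h^{s_d+\varepsilon'}\big).$$
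Thus $\|\Delta_{h,d}^{m_d}f\|_\infty=O(h^{s_d+\varepsilon'})$, which proves the smoothness claims.

Now fix $k$. Let $Z$ be the null space of the measurement map, so that $\dim Z\ge N/2$. Condition on this map, on the Gaussian variables of all other grids, and on the component of $(\xi_{k,i})_i$ orthogonal to $Z$. Then $\widehat{\mathbf x}$ is fixed. The projection of the error onto $Z$ equals $2^{-k(\alpha+\varepsilon)}(\xi-z)$, where $\xi$ is standard Gaussian in $Z$ and $z\in Z$ is fixed. Markov's inequality gives
$$\mathbb P\big(\|\xi-z\|_2\le\sqrt N/2\big)\le\exp(N/8)\,\mathbb E\exp(-\|\xi-z\|_2^2/2)\le\exp(N/8)\,2^{-N/4}.$$
These bounds are summable in $k$. Hence, for almost every $f$, the probability over the measurements that the error is below $\frac12\sqrt N\,2^{-k(\alpha+\varepsilon)}$ tends to zero. Since $2^k\le N$, the theorem follows. $\square$

To compare with Corollary 4.1, take $M=N/2$ and $\Phi_d=\Psi_dH_d$, where $H_d$ is a normalized Hadamard matrix. Then $G=G_e=1$, and (1) can hold with high probability only if
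$$C\gtrsim N^{1/2+\beta-\alpha-\varepsilon}.$$
For $D\ge2$ we have $\beta-\alpha\ge1/4$, so this matches Corollary 4.1 up to logarithms and $N^\varepsilon$. In particular, (1) fails with a grid-independent constant, even if that constant depends on $f$ and the error is divided by $\sqrt N$.

On the same grids, $(N/N_e)^{\alpha_e}$ is comparable to $N^\alpha$. Thus (2) requires
$$C_e\gtrsim(N/N_e)^{1/2+\beta_e-\alpha_e}N_e^{\beta_e}N^{-\varepsilon},$$
which matches Corollary 4.1 in the same sense when $D\ge3$.

## 6 Related work

The KCS framework, the product rule for coherence, and the comparison of the two schemes are taken from [1]. The difference between $\beta$ and $\alpha$ traces back to the estimate $\sigma_K(\theta)\le C_HK^{-D\alpha}$ used there. Theorems 3.1 and 5.1 together show that this estimate cannot hold in general, even with $C_H=O(\sqrt N)$. Theorem 4.1 takes its place.

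The inequality in Lemma 3.1 is not new. Bounds of this kind follow from Candès and Tao [12] and Rudelson and Vershynin [3]. Guédon, Mendelson, Pajor, and Tomczak-Jaegermann [13] obtain smaller logarithmic factors using majorizing measures. Burstein, Iosevich, and Krause recently obtained improved RIP and null space estimates by entropic descent and a count of correction histories [14, 15].

The closest arguments to ours are those of Bourgain [16] and Haviv and Regev [17], who combine Maurey's approximation at several accuracies with union bounds. Sparsifying a convex combination and then counting threshold sets is also the idea behind the margin bound of Schapire, Freund, Bartlett, and Lee [18].

The cited CS arguments control the sampled energy from both sides. Noiseless recovery needs only a statement about vectors that vanish on the sample. For those vectors, it suffices to know the probability that $\Gamma$ misses a set, and each threshold can be handled separately. This removes the need to link approximations across scales, to symmetrize, or to prove concentration of the sampled energy. In exchange, we obtain neither the RIP nor the best known logarithmic factors.

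The ingredients of Section 4 are also classical. Integral representations of Besov functions on domains go back to Il'in and Muramatu (see [19]), and Lemma 4.1 is a discrete version of the usual vanishing-moment estimate. Hyperbolic wavelet coefficients of anisotropic Besov functions are studied in depth in [4, 20, 21]. We need only an upper bound, which we prove directly for point samples. Related uses of $\ell_1$ recovery for smoothness classes appear in [22, 23].

## 7 Conclusions and Further Work

The KCS recovery bounds follow from a count of missed sets and an estimate for one-dimensional bumps. The argument covers every $q$, relaxes $\alpha>3/2$ to $\alpha>1$, and makes the dependence of the constants on the grid explicit. The grid-independent reading of the original theorem is false, and Theorem 4.2 provides a replacement.

We have not tried to optimize the logarithmic factors. Our lower bound also does not address the dependence on coherence when $\sqrt N\mu$ is large.

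## References

[1] M. F. Duarte and R. G. Baraniuk, "Kronecker product matrices for compressive sensing," Tech. Rep. TREE-1105, Rice University, Mar. 2011.

[2] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math. Acad. Sci. Paris*, vol. 346, pp. 589–592, 2008.

[3] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, pp. 1025–1045, 2008.

[4] R. Hochmuth, "N-term approximation in anisotropic function spaces," *Math. Nachr.*, vol. 244, pp. 131–149, 2002.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[6] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[7] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best k-term approximation," *J. Amer. Math. Soc.*, vol. 22, pp. 211–231, 2009.

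[8] B. S. Kashin and V. N. Temlyakov, "A remark on compressed sensing," *Math. Notes*, vol. 82, pp. 748–755, 2007. See also [7].

[9] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[10] S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer, 1975.

[11] V. S. Rychkov, "On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains," *J. London Math. Soc.*, vol. 60, pp. 237–257, 1999.

[12] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Info. Theory*, vol. 52, pp. 5406–5425, 2006.

[13] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Majorizing measures and proportional subsets of bounded orthonormal systems," arXiv:0801.3556, 2008.

[14] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

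[15] W. Burstein, A. Iosevich, and B. Krause, "A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems," arXiv:2610.39025, 2026.

[16] J. Bourgain, "An improved estimate in the restricted isometry problem," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 2116, pp. 65–70, 2014.

[17] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768, 2015.

[18] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Statist.*, vol. 26, pp. 1651–1686, 1998.

[19] T. Muramatu, "On Besov spaces of functions defined in general regions," *Publ. RIMS Kyoto Univ.*, vol. 6, pp. 515–543, 1970/71.

[20] P. Abry, M. Clausel, S. Jaffard, S. Roux, and B. Vedel, "Hyperbolic wavelet transform: An efficient tool for multifractal analysis of anisotropic textures," arXiv:1210.1944, 2012.

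[21] M. Schäfer, T. Ullrich, and B. Vedel, "Hyperbolic wavelet analysis of classical isotropic and anisotropic Besov-Sobolev spaces," arXiv:1912.08034, 2019.

[22] T. Jahn, T. Ullrich, and F. Voigtlaender, "Sampling numbers of smoothness classes via $\ell^1$-minimization," arXiv:2212.00445, 2022.

[23] B. Adcock and A. Gupta, "Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples," arXiv:2604.07660, 2026.
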